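\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}[1]{\lVert #1 \rVert_{\mathrm{TV}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\title{A Simpler Algorithm and Proof for\\ Learning Drifting Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of \citet{mazzetto2024} on estimating a discrete distribution that changes over time, from one independent sample per time step. The theorem says that, with no information about the drift or the support, one can match the best trade-off between drift error and distribution-dependent statistical error, up to constants and an iterated logarithm. We prove it with a different algorithm, which measures the statistical error of a window by the distance between its two halves and visits the windows from longest to shortest. Its analysis rests on one invariant. The only tools are McDiarmid's inequality and the coupling characterization of total variation, and the constants are explicit.
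\end{abstract}

\section{INTRODUCTION}

How well a discrete distribution can be learned from samples depends on how its mass is spread. We take the domain to be $\mathbb{N}$ and measure error in total variation distance, which has the equivalent forms
\begin{equation}\label{eq:tv}
\tv{\mu-\nu}=\frac12\sum_{i}|\mu(i)-\nu(i)|
=\sum_i\big(\mu(i)-\nu(i)\big)_+
=\max_{A\subseteq\mathbb{N}}\big[\mu(A)-\nu(A)\big].
\end{equation}
\citet{berend2013} showed that the empirical distribution of $r$ independent samples from $\mu$ has expected error at most
\begin{equation}\label{eq:lambda}
\Lambda_r(\mu)\doteq\sum_{i:\,\mu(i)<1/r}\mu(i)+\frac1{\sqrt r}\sum_{i:\,\mu(i)\ge 1/r}\sqrt{\mu(i)}
=\sum_i\min\Big\{\mu(i),\sqrt{\mu(i)/r}\Big\}.
\end{equation}
This quantity is at most $\sqrt{k/r}$ on a support of size $k$, and it tends to zero even if the support is infinite.

Under \emph{distribution drift}, we see independent samples $X_1,\dots,X_T$ with $X_t\sim\mu_t$, where $\mu_1,\dots,\mu_T$ are arbitrary unknown distributions over $\mathbb{N}$, and we want to estimate $\mu_T$. The drift over the last $r$ steps is
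\[
\Delta_r\doteq\max_{0\le t<r}\tv{\mu_T-\mu_{T-t}},
\]
which is non-decreasing in $r$. A longer window of recent samples has a smaller \emph{statistical error} $\Lambda_r(\mu_T)$, but possibly a larger \emph{drift error} $\Delta_r$. The learner knows neither. \citet{mazzetto2024} proved that the two can nevertheless be balanced from the data.

\subsection{Limitations of Existing Proofs}

The proof of \citet{mazzetto2024}, the only published one that we know of, has three main parts.

First, it estimates the statistical error from the sum of the square roots of the empirical frequencies. The validity of this estimate (Proposition~3.2 there) is imported from \citet{cohen2020}, who derive it from Rademacher complexity bounds and Khintchine's inequality.

Second, it bounds this estimate by the complexity $\Lambda_r$ of the \emph{average} distribution in the window. Returning to $\mu_T$ takes a Lipschitz inequality for $\Lambda_r$, proved by splitting the domain into four parts (Proposition~3.6 there).

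Third, the estimates need not be monotone in the window size. The algorithm therefore keeps a list of record-setting windows, compares all pairs in the list, and stops at the first disagreement. The analysis needs one proposition for continuing, one for stopping, and two cases according to the position of the optimal window.

The third part can be shortened with the Goldenshluger--Lepski rule that \citet{han2024} use for a drifting scalar mean. That rule still compares all pairs of windows, its analysis there still has the two cases, and it leaves the first two parts in place.

\section{MAIN RESULT}

We prove Theorem~2.1 of \citet{mazzetto2024} in the following explicit form. Logarithms are natural.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$, the output $\hat\mu$ of Algorithm~\ref{alg} on $X_1,\dots,X_T$ satisfies, with probability at least $1-\delta$,
\[
\tv{\mu_T-\hat\mu}\le\min_{1\le r\le T}\left[16\,\Lambda_r(\mu_T)+48\sqrt{\frac{\log\big((\log^2r+1)/\delta\big)}{r}}+11\,\Delta_r\right].
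\]
\end{thm}

The original theorem asserts that some algorithm achieves this bound up to a constant factor. Our algorithm differs from the original one but has the same inputs, namely the samples and $\delta$. The supports may be infinite and may change over time.

\medskip\noindent\textbf{Technical contribution.}
We replace each of the three parts above by a simpler step.
\begin{enumerate}
\item We estimate the statistical error by the distance between the two halves of a window. To validate this estimate, it is enough to control the empirical frequency of a single set.
\item We bound the estimate by coupling the samples with samples from $\mu_T$. Thus $\Lambda_r$ is evaluated only at $\mu_T$, and no Lipschitz inequality is needed.
\item We scan the windows from longest to shortest and hold one estimate, which is replaced whenever it is too far from the current window. The estimate is accurate when the scan passes a good window, and a one-line inequality shows that it stays accurate. There is no list, stopping rule, or comparison of all pairs, and we never need to locate the selected window relative to the optimal one.
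\end{enumerate}

\section{ALGORITHM}

Let $W$ be the set of powers of two $n=1,2,4,\dots$ with $2n\le T$. For $n\in W$, split the last $2n$ samples into a newer and an older half, with empirical distributions
\[
p_n(i)\doteq\frac1n\sum_{t=T-n+1}^{T}\mathbf 1_{\{X_t=i\}},
\qquad
q_n(i)\doteq\frac1n\sum_{t=T-2n+1}^{T-n}\mathbf 1_{\{X_t=i\}}.
\]
Our estimate of the statistical error of $p_n$ is
\[
\xi_n\doteq\tv{p_n-q_n}+\varepsilon_n,
\qquad\text{where}\quad
\varepsilon_n\doteq\sqrt{\frac{\log\big(10(\log^2n+1)/\delta\big)}{n}}.
\]

\begin{algorithm}[h]
\caption{Longest-To-Shortest Window Scan}\label{alg}
\begin{algorithmic}[1]
\State $\hat\mu\gets$ the point mass at $X_T$
\For{$n\in W$ in decreasing order}
  \If{$\tv{\hat\mu-p_n}>3\xi_n$} $\hat\mu\gets p_n$ \EndIf
\EndFor
\State \Return $\hat\mu$
\end{algorithmic}
\end{algorithm}

The analysis uses two textbook facts.
\begin{itemize}
\item \emph{McDiarmid's inequality} \citep{mcdiarmid1989}. Let $Z$ be a function of at most $2n$ independent random variables, such that changing any one of them changes $Z$ by at most $1/n$. Then $\Pr(Z>\E Z+\varepsilon)\le e^{-n\varepsilon^2}$ for all $\varepsilon>0$.
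\item \emph{Optimal coupling} \citep[Proposition~4.7]{levin2017}. For any two discrete distributions $\mu$ and $\nu$, there is a random pair $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $\Pr(X\ne Y)=\tv{\mu-\nu}$.
\end{itemize}

The first proposition says that, up to the drift, $\xi_n$ is neither too small nor too large.

\begin{prop}\label{prop:radius}
With probability at least $1-\delta$, every $n\in W$ satisfies
\begin{align}
\tv{p_n-\mu_T}&\le\xi_n+\Delta_{2n},\label{eq:valid}\\
\xi_n&\le2\big(\Lambda_n(\mu_T)+\varepsilon_n+\Delta_{2n}\big).\label{eq:small}
\end{align}
\end{prop}

\begin{proof}
We show that, for fixed $n$, each inequality fails with probability at most $e^{-n\varepsilon_n^2}$. This suffices by a union bound, because
\[
\sum_{n\in W}2e^{-n\varepsilon_n^2}
\le\frac\delta5\sum_{j\ge0}\frac1{1+j^2\log^22}
\le\frac\delta5\Big(1+\frac{\pi^2}{6\log^22}\Big)<\delta.
\]

\emph{Inequality \eqref{eq:valid}.} Condition on the newer half. This fixes the set $A=\{i:p_n(i)>\mu_T(i)\}$ and does not affect the law of the older half. The conditional mean of $q_n(A)$ is the average of $\mu_t(A)$ over the older half, so it is at most $\mu_T(A)+\Delta_{2n}$. By McDiarmid's inequality, $q_n(A)\le\mu_T(A)+\Delta_{2n}+\varepsilon_n$ except with probability at most $e^{-n\varepsilon_n^2}$. When this bound holds, \eqref{eq:tv} gives
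\[
\tv{p_n-\mu_T}=p_n(A)-\mu_T(A)\le p_n(A)-q_n(A)+\varepsilon_n+\Delta_{2n}\le\xi_n+\Delta_{2n}.
\]

\emph{Inequality \eqref{eq:small}.} Couple each $X_t$ in the newer half optimally with some $Y_t\sim\mu_T$, independently over $t$, and let $p'$ be the empirical distribution of these $Y_t$. The distance $\tv{p_n-p'}$ is at most the fraction of indices with $X_t\neq Y_t$, so its mean is at most $\Delta_{2n}$. Moreover, $\E(\mu_T(i)-p'(i))_+$ is at most $\mu_T(i)$, and it is also at most $\sqrt{\operatorname{Var}p'(i)}\le\sqrt{\mu_T(i)/n}$. Hence, by \eqref{eq:tv} and \eqref{eq:lambda},
\[
\E\tv{p_n-\mu_T}\le\Delta_{2n}+\sum_i\E\big(\mu_T(i)-p'(i)\big)_+\le\Delta_{2n}+\Lambda_n(\mu_T).
\]
The same argument applies to $q_n$, so $\E\tv{p_n-q_n}\le2\Lambda_n(\mu_T)+2\Delta_{2n}$. Changing one of the last $2n$ samples changes $\tv{p_n-q_n}$ by at most $1/n$. By McDiarmid's inequality, this distance exceeds its mean by more than $\varepsilon_n$ with probability at most $e^{-n\varepsilon_n^2}$. Otherwise \eqref{eq:small} holds.
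\end{proof}

The second proposition is deterministic, and it is the whole analysis of the scan.

\begin{prop}\label{prop:scan}
Suppose that \eqref{eq:valid} holds for all $n\in W$. Then the output of Algorithm~\ref{alg} satisfies
\[
\tv{\hat\mu-\mu_T}\le4\xi_n+3\Delta_{2n}\qquad\text{for every } n\in W.
\]
\end{prop}

\begin{proof}
Fix $n\in W$ and let $B=4\xi_n+3\Delta_{2n}$. Right after the iteration for $n$, we have $\tv{\hat\mu-p_n}\le3\xi_n$, whether or not $\hat\mu$ was replaced. By \eqref{eq:valid}, $\tv{\hat\mu-\mu_T}\le B$ at that point.

This bound is preserved by every later iteration. Indeed, suppose that the iteration for $m<n$ replaces an estimate $\hat\mu$ of error at most $B$ by $p_m$, and let $x=\tv{p_m-\mu_T}$. Then
\[
3x\;\le\;3\xi_m+3\Delta_{2m}\;<\;\tv{\hat\mu-p_m}+3\Delta_{2m}\;\le\;(B+x)+B .
\]
The first step is \eqref{eq:valid}, the second is the test in Line~3, and the third uses the triangle inequality and $3\Delta_{2m}\le3\Delta_{2n}\le B$. Thus $x<B$.
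\end{proof}

It remains to round $r$ to a power of two.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:radius}. The bound for $r=1$ is trivial, since $\Lambda_1(\mu_T)=1$. For $2\le r\le T$, take $n\in W$ with $r/4<n\le r/2$. Proposition~\ref{prop:scan} and \eqref{eq:small} give
\[
\tv{\hat\mu-\mu_T}\le8\Lambda_n(\mu_T)+8\varepsilon_n+11\Delta_{2n}.
\]
Here $\Delta_{2n}\le\Delta_r$, and $\Lambda_n(\mu_T)\le2\Lambda_r(\mu_T)$ by comparing the minima in \eqref{eq:lambda} term by term. Finally, let $L=\log^2r+1$. Since $L\ge1.48$, we have $10\le L^6$ and so $10L/\delta\le(L/\delta)^7$. Therefore
\[
\varepsilon_n\le\sqrt{\frac{7\log(L/\delta)}{r/4}}\le6\sqrt{\frac{\log(L/\delta)}{r}} .
\]
Substituting these three bounds proves the theorem.
\end{proof}

\section{RELATED WORK}

The statement of Theorem~\ref{thm:main}, up to constants, is due to \citet{mazzetto2024}. So is the plan of proving it through a data-dependent error estimate on windows whose sizes are powers of two. Earlier, \citet{mazzetto2023b} studied the minimax error of density estimation under drift, and \citet{mazzetto2023a} adapted to unknown drift given a known bound on the statistical error. Our union bound follows the latter paper. Its algorithm also computes the distance between the empirical distributions of the last $n$ and $2n$ samples, which in our setting equals $\frac12\tv{p_n-q_n}$. There, this statistic is compared with a known threshold to detect drift. Here, it sets the threshold.

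Choosing among estimators by comparing their distances with their stochastic errors is the idea of \citet{lepski1990}, and Algorithm~\ref{alg} is a variant of his method. \citet{goldenshluger2008} developed a version based on minimizing a score, which \citet{han2024} applied to drift with data-dependent error bounds. \citet{jain2022} give a short metric-space argument for known monotone error bounds. We have not found the scan of Proposition~\ref{prop:scan} in this literature, although replacing a long-term estimate by a short-window one is a familiar heuristic for concept drift \citep{bach2008}.

The ingredients of Proposition~\ref{prop:radius} are classical. Measuring statistical error by the disagreement between two half-samples underlies the symmetrization argument of \citet{vapnik1971} and the maximum discrepancy penalty of \citet{bartlett2002}. Distances between consecutive estimators similarly stand in for an unknown noise level in the quasi-optimality criterion for inverse problems \citep{bauer2008}. The set $A$ is a Scheff\'e set, and evaluating such sets on held-out data is standard in density estimation \citep{devroye2001}. The bound $\E\tv{p'-\mu_T}\le\Lambda_n(\mu_T)$, which we reproved, is that of \citet{berend2013}.

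\section{CONCLUSION}

The adaptive guarantee for drifting discrete distributions follows from two applications of McDiarmid's inequality and one invariant. The algorithm only computes distances between empirical distributions, two for each of $\lfloor\log_2T\rfloor$ windows. The complexity measure $\Lambda_r$ plays no role in its design, and enters the analysis only as a bound on the expected error without drift.

\end{document}
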